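\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\begin{document}
\begin{center}
{\Large\bf Sharp Limits on Measuring Uncertainty in Small Area\\[3pt] Estimation after Selection among Many Covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
We determine how accurately the logarithm of the mean squared prediction error (MSPE) of a small area predictor can be estimated after selection by AIC or BIC. The setting is a Fay-Herriot model with $m$ areas, equal sampling variances, a random effect variance in a fixed positive interval, and an area with leverage of average order. There are $p$ candidate covariates and a penalty $\lambda$ per parameter, with $\lambda p=o(m)$. Let $\rho=\lambda p^{2}/m$. For all-subsets selection, the minimax error, in the worst case over designs, is of order $m^{-1/2}+\log(1+\rho)$. This order is attained by ignoring the selection. If $\rho\to\infty$, the minimax error is $\{1/2+o(1)\}\log\rho$, which is attained by ignoring the data. For the least favorable designs, no method can tell whether the predictor is asymptotically optimal or has MSPE above $\rho^{1-\epsilon}$. In contrast, after the lasso or any other convex penalty with nonrandom tuning, a closed-form estimator has error $O(\sqrt{p/m})$ whatever the design.

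\vskip5pt\noindent{\sl Key Words.} Fay-Herriot model, information criteria, lasso, log-MSPE, minimax lower bound, model selection, Monte-Carlo, small area estimation.
\end{quotation}

\section{Introduction}

In small area estimation (SAE), a model is used to improve direct survey estimates that rest on too few observations (Rao and Molina 2015). Each model-based estimate is normally published with an estimate of its mean squared prediction error (MSPE). The model is usually chosen from the same data, and the classical MSPE estimators (Prasad and Rao 1990; Jiang, Lahiri and Wan 2002) take no account of that choice.

Jiang, Lahiri and Nguyen (2016; hereafter JLN) took as their target the logarithm of the MSPE of the whole procedure, selection included. They estimated it by a Monte-Carlo jackknife, McJack. Their conclusion was that the effect of selection is hard to foresee and should therefore be estimated. Jiang and Torabi (2020) later proposed a cheaper Monte-Carlo method, Sumca, which also covers predictors obtained after selection.

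The theory behind these methods concerns a fixed number of candidate covariates. In that case, when the random effect variance is positive, AIC or BIC changes the MSPE by at most $O(m^{-1}\log m)$, where $m$ is the number of areas. This is far below the error, of order $m^{-1/2}$, with which the MSPE can be estimated at all. Selection matters more when candidate covariates are plentiful, as they now often are (e.g., Schirripa Spagnolo, Salvati and Fabrizi 2026). So the basic question has remained open: when selection has a substantial effect on the MSPE, can the effect be measured?

We answer this question, in the minimax sense, for the Fay-Herriot model and the information criteria used by JLN. Let there be $p$ candidate covariates and a penalty $\lambda$ per parameter, so that $\lambda=2$ for AIC and $\lambda=\log m$ for BIC. Suppose that $\lambda p=o(m)$, that the random effect variance lies in a fixed positive interval, and that the area of interest has leverage of order $p/m$. The answer is governed by
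\begin{equation}\label{rho}
\rho=\lambda p^{2}/m.
\end{equation}
Our upper bounds allow unequal sampling variances. The lower bounds are proved for equal ones.

If $\rho\to0$, selection can be ignored to first order, for every design. Otherwise the log-MSPE has no uniformly consistent estimator, even for all-subsets selection in a suitable well-conditioned design.

Our main result is that the failure can be complete. When $\rho\to\infty$, the MSPE is known before any data are seen to lie between a constant and a multiple of $\rho$. For the least favorable designs, the data cannot separate the bottom of this range from $\rho^{1-\epsilon}$. A constant is then an asymptotically minimax estimator of the log-MSPE, and no amount of simulation or jackknifing improves on it. The same phenomenon occurs in ordinary linear regression.

The obstacle is not the size of the effect. The lasso can inflate the MSPE by the same order $\rho$. Yet, with nonrandom tuning, its log-MSPE can be estimated with error $O(\sqrt{p/m})$, without any simulation. For example, let $p=m^{3/4}$. After all-subsets BIC, in the worst case, every estimator of the MSPE is off by a factor of at least $m^{1/4-\epsilon}$ with probability about one half or more. After the lasso, the relative error is of order $m^{-1/8}$.

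The closest earlier results are those of Leeb and P\"otscher (2006a, 2006b, 2008). They showed that the distribution of a post-selection estimator, and the scaled risk of a shrinkage-type estimator, cannot be estimated uniformly consistently. Their dimension is fixed. In SAE with a positive random effect variance, such results bear only on the small second-order part of the MSPE. The two-point argument in our Theorem 2 follows their idea. Theorem 3 needs a different mechanism, for it asserts that almost the entire range of the log-MSPE is invisible. Its proof borrows the undetectability of sparse mixtures (Ingster 1997; Donoho and Jin 2004).

Other related work has different targets. Foster and George (1994) studied how much selection inflates the total risk. Leeb (2009), Tian (2020) and Oliveira, Lei and Tibshirani (2021) estimate prediction error after selection, averaged or summed over design points, whereas SAE needs it for each area. Cai and Guo (2018) gave lower bounds for estimating the realized loss in sparse regression.

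Section 2 reviews McJack and makes two observations that lead to our results. Section 3 gives the limits of MSPE estimation, and Section 4 shows what can still be estimated. Section 5 is a discussion. All proofs are in Section 6.

\section{A brief review of McJack, and two observations}

In the model of Fay and Herriot (1979), the pairs $(\theta_{j},y_{j})$, $1\le j\le m$, are independent, with
\[
\theta_{j}\sim N(\mu_{j},A),\qquad y_{j}\mid\theta_{j}\sim N(\theta_{j},D_{j}),\qquad \mu=X\beta .
\]
The $D_{j}$ are known. The $m\times p$ matrix $X$ has rank $p$ and contains all the candidate covariates. The parameter is $\psi=(\beta',A)'$.

As in JLN, a candidate model $M$ consists of a set of columns of $X$, taken with or without the random effects. Its dimension $|M|$ is the number of columns, plus one if the random effects are present. The full set of columns is always a candidate. The selected model minimizes
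\[
-2\hat l(M)+\lambda|M|,
\]
where $\hat l(M)$ is the maximized log-likelihood. Let $\hat\mu$ and $\hat A\ge0$ be the maximum likelihood estimates under the selected model. The predictor for a given area $i$ is
\begin{equation}\label{pred}
\hat\theta=y_{i}-\hat B(y_{i}-\hat\mu_{i}),\qquad \hat B=D_{i}/(\hat A+D_{i}).
\end{equation}
The best predictor is $\tilde\theta=y_{i}-B(y_{i}-\mu_{i})$, where $B=D_{i}/(A+D_{i})$. Its MSPE is $g(A)=AD_{i}/(A+D_{i})$. The MSPE and the log-MSPE of $\hat\theta$ are
\begin{equation}\label{mspe}
s(\psi)=\E(\hat\theta-\theta_{i})^{2}=g(A)+\E(\hat\theta-\tilde\theta)^{2},\qquad b(\psi)=\log s(\psi).
\end{equation}

McJack computes the function $b$ by simulation, repeating the selection on every simulated data set. It then reports
\[
b(\hat\psi)-\frac{m-1}{m}\sum_{j=1}^{m}\{b(\hat\psi_{-j})-b(\hat\psi)\},
\]
where $\hat\psi$ is an estimator under the full model and $\hat\psi_{-j}$ omits area $j$. Simulation makes $b$ a known function. What remains is whether the data determine its value at the true $\psi$. Two observations bear on this.

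(I) A criterion accepts a lack of fit of up to $\lambda$ for each covariate it discards. The selected fit can therefore lie at squared distance of order $\lambda p$ from the full fit. If this displacement points along the covariates of area $i$, the area receives a share equal to its leverage. This gives (\ref{rho}).

(II) A criterion can discard a large group of covariates all at once. The MSPE is then dominated by the probability of this jump. When the jump has not occurred, its probability must be inferred from the rest of the data. If many different jumps are possible, an increase in the probability of one of them can be hidden by the noise in all the others.

\section{Limits of MSPE estimation after selection}

Let $V$ be the column space of $X$, let $P$ be the orthogonal projection onto $V$, and let $h=P_{ii}$ be the leverage of area $i$. Let $u\in V$ be the $i$th column of $P$ divided by $\sqrt h$. It is a unit vector.

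We first describe a simple design in which jumps occur. Complete $u$ to an orthonormal basis $x_{1},\dots,x_{p-1},u$ of $V$. As covariates take $x_{1},\dots,x_{p-1}$ and
\begin{equation}\label{index}
x_{p}=u+\gamma(p-1)^{-1/2}(x_{1}+\cdots+x_{p-1}),
\end{equation}
where $\gamma>0$ is a constant. The last covariate is a composite index of the others, with a part of its own. The condition number of this $X$ is at most $(1+\gamma)^{2}$.

Fix constants $K\ge1$ and $0<A_{1}<A_{2}$. The parameter space is $\Psi=\mathbb R^{p}\times[A_{1},A_{2}]$. Limits are taken as $m\to\infty$, and $p,\lambda,X,i$ may depend on $m$. We use the following assumptions.

{\it A1.} $K^{-1}\le D_{j}\le K$ for all $j$.

{\it A2.} $p=o(m)$ and $K^{-1}p/m\le h\le Kp/m$.

{\it A3.} $2\le\lambda\le\log m$ and $\lambda p=o(m)$.

The average leverage is $p/m$, so {\it A2} says that area $i$ is not exceptional. We call the model {\it balanced} if all $D_{j}$ equal a constant $D$. The letters $c,C$ denote positive constants that do not depend on $m$, $\psi$ or the design. Inequalities are asserted for all large $m$.

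An {\it estimator} is any function of $y$ and of Monte-Carlo random numbers independent of $y$. It may use full knowledge of $X$, the $D_{j}$ and the selection procedure. McJack, Sumca and all bootstrap methods are included. The minimax error is
\[
R=\inf_{\hat b}\sup_{\psi\in\Psi}\E|\hat b-b(\psi)|.
\]
Let $\tilde A$ be the Prasad-Rao estimator under the full model,
\[
(m-p)^{-1}\Big\{y'(I-P)y-\sum_{j}(1-P_{jj})D_{j}\Big\},
\]
truncated to $[A_{1},A_{2}]$.

{\bf Theorem 1.} Suppose that {\it A1}--{\it A3} hold. For every design and every family of candidates,
\[
g(A)\le s(\psi)\le g(A)+C\rho,\qquad\psi\in\Psi .
\]
Consequently, for all $\psi\in\Psi$,
\begin{align*}
\E|\log g(\tilde A)-b(\psi)|&\le C\{m^{-1/2}+\log(1+\rho)\},\\
\big|\tfrac12\log(1+\rho)-b(\psi)\big|&\le\tfrac12\log(1+\rho)+C.
\end{align*}

The first of these estimators ignores the selection, and the second ignores the data. The next two theorems give the matching lower bounds.

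{\bf Theorem 2.} Suppose that {\it A1}--{\it A3} hold and the model is balanced. Consider either of the following cases.

(i) The design is arbitrary. The candidates are the full set of covariates and one subset of at most $p/2$ of them, under which area $i$ has leverage at most $h/2$.

(ii) The design is (\ref{index}), with $\gamma$ a sufficiently large constant, and all subsets are candidates.

\noindent Then $R\ge c\{m^{-1/2}+\min(\rho,1)\}$. Hence, in both cases, $R\to0$ if and only if $\rho\to0$.

So the threshold is at $p\asymp\sqrt m$ for AIC and at $p\asymp\sqrt{m/\log m}$ for BIC. Our main result describes what can happen beyond it. The full model $V$ is arbitrary. Only its basis, and in (ii) the list of candidates, is chosen.

{\bf Theorem 3.} Suppose that {\it A1}--{\it A3} hold, the model is balanced and $\rho\to\infty$. Fix $0<\epsilon<1$ and $A\in[A_{1},A_{2}]$. For any given spaces $V$, there are selection problems of each of the following two kinds:

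(i) $X$ is a basis of $V$ and all subsets are candidates;

(ii) $X$ is an orthonormal basis of $V$ and there are at most $\rho^{C}$ candidates, with $C$ depending on $\epsilon$;

\noindent in which two distributions $\pi_{0},\pi_{1}$ for $\beta$ have these properties:

(a) $s(\psi)=g(A)+o(1)$ uniformly on a set of $\pi_{0}$-probability one;

(b) $s(\psi)\ge\rho^{1-\epsilon}$ on a set of $\pi_{1}$-probability one;

(c) the total variation distance between the marginal distributions of $y$ under $\pi_{0}$ and $\pi_{1}$ tends to zero.

Under (a) the predictor is asymptotically as good as the best predictor. Under (b) it is nearly as bad as Theorem 1 permits, and far worse than the direct estimator $y_{i}$, whose MSPE is $D$.

Let $R^{*}$ be the supremum of $R$ over all bases $X$ of $V$, with all subsets as candidates.

{\bf Corollary 1.} In the balanced model, under {\it A1}--{\it A3},
\[
R^{*}\asymp m^{-1/2}+\log(1+\rho).
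\]
If $\rho\to\infty$, then $R^{*}=\{1/2+o(1)\}\log\rho$.

JLN also sought nearly unbiased estimators of the log-MSPE, and suggested using them to test one predictor against another. Theorem 3 limits these aims as well.

{\bf Corollary 2.} The following hold in the selection problems of Theorem 3.

(a) Let $U$ be an upper confidence bound for $s(\psi)$ with coverage at least $1-\alpha$ on $\Psi$. Then $\Pp(U\ge\rho^{1-\epsilon})\ge1-\alpha-o(1)$ at some $\psi$ with $s(\psi)=g(A)+o(1)$.

(b) Every level-$\alpha$ test of the hypothesis $s(\psi)\le D$ has power at most $\alpha+o(1)$ at some $\psi$ with $s(\psi)\ge\rho^{1-\epsilon}$.

(c) Every estimator with $\sup_{\psi}\E\hat b^{2}=O(\log^{2}\rho)$ has maximal absolute bias at least $\{(1-\epsilon)/2-o(1)\}\log\rho$.

In SAE the term $g(A)$ masks the effect of selection until $\rho$ is large. Ordinary regression has no such term, and the phenomenon appears with far fewer covariates. Let $y\sim N(X\beta,\sigma^{2}I_{m})$, and let $\hat\mu$ be the least squares fit of the model that minimizes $m\log{\rm RSS}+\lambda|M|$. For a unit vector $u\in V$, put
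\[
{\cal R}=\E\{u'(\hat\mu-\mu)\}^{2}/\sigma^{2}.
\]
This is the mean squared error for the contrast $u'X\beta$, relative to that of the full model.

{\bf Theorem 4.} Suppose that $p\to\infty$, $2\le\lambda=p^{o(1)}$ and $\lambda p=o(m)$. Then always ${\cal R}\le C\lambda p$. For any $V$, $u$, $\sigma$ and fixed $0<\epsilon<1$, there are a basis $X$ of $V$ and distributions $\pi_{0},\pi_{1}$ for $\beta$ with the following properties under all-subsets selection. Almost surely, ${\cal R}=1+o(1)$ under $\pi_{0}$, uniformly, and ${\cal R}\ge\lambda p^{1-\epsilon}$ under $\pi_{1}$. The total variation distance between the two marginal distributions of $y$ tends to zero.

\section{What can still be estimated}

We return to the Fay-Herriot model with unequal $D_{j}$. Put $\tilde B=D_{i}/(\tilde A+D_{i})$, and let $\hat\theta_{\rm f}=y_{i}-\tilde B\{y_{i}-(Py)_{i}\}$ be a full-model predictor. For any predictor $\hat\theta$, define
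\begin{equation}\label{est}
\hat b_{0}=\log\{g(\tilde A)+(\hat\theta-\hat\theta_{\rm f})^{2}\}.
\end{equation}
The expression in braces is a plug-in estimate of the conditional MSPE given $y$. It is the leading term of Sumca (Jiang and Torabi 2020). Our contribution here is its uniform accuracy when $p$ grows.

Let $J$ be a nonrandom convex function on $\mathbb R^{p}$, and let $w_{j}\in[K^{-1},K]$ be nonrandom weights. A {\it convex-penalty predictor} is $\hat\theta=y_{i}-\tilde B\{y_{i}-(X\hat\beta)_{i}\}$, where $\hat\beta$ minimizes
\[
\sum_{j}w_{j}\{y_{j}-(X\beta)_{j}\}^{2}+J(\beta).
\]
The lasso, the group lasso and the elastic net are examples. We define $s$, $b$ and $R$ for such a predictor as before.

{\bf Theorem 5.} Suppose that {\it A1} and {\it A2} hold.

(a) For every predictor $\hat\theta=\hat\theta(y)$,
\[
\sup_{\psi}\E\big|\hat b_{0}-\log\E\{(\hat\theta-\theta_{i})^{2}\mid y\}\big|\le C\sqrt{p/m}.
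\]

(b) For every convex-penalty predictor, $\sup_{\psi}\E|\hat b_{0}-b(\psi)|\le C\sqrt{p/m}$. The constant does not depend on $J$.

(c) Suppose also that {\it A3} holds, the model is balanced and $\rho\ge1$. For the lasso with $w_{j}=1$ and $J(\beta)=2\sqrt\lambda\sum_{j}|\beta_{j}|$, in a suitable orthonormal basis of $V$, we have $\sup_{\psi}s(\psi)\ge c\rho$ and $R\ge c\sqrt{p/m}$.

By (c), the lasso can harm an area as much as an information criterion can, and the rate in (b) is then optimal. By (a), the harm done in the sample at hand can be measured after any selection, even an informal one. What Theorem 3 rules out is measuring the harm in samples that were not drawn.

\section{Discussion}

The strategy of estimating the effect of selection, in place of controlling it, has a definite range of validity. For information criteria it cannot be justified uniformly over designs and parameters once the effect is of first order. An agency that screens more than about $\sqrt{m/\lambda}$ covariates still has two options with uniform guarantees. It can select by a convex penalty and report (\ref{est}). Or it can select in any way and report (\ref{est}) as a conditional measure of uncertainty.

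The lower bounds are worst-case statements about a given area. The proof of Theorem 1 shows that the excess MSPE averaged over areas is $O(\lambda p/m)$, so only a small fraction of the areas can be badly affected. For the same reason, a good average measure of performance does not exclude the problem. In Theorem 3(b) the large MSPE comes from a jump whose probability tends to zero, although more slowly than $\rho^{-\epsilon}$.

Several questions are not settled here. The bases in Theorems 3(i) and 4 are highly collinear. For all-subsets selection in well-conditioned designs we have located the threshold, but we do not know whether the error grows like $\log\rho$ beyond it. Theorem 5(b) does not cover a data-driven tuning parameter. Our results for the Fay-Herriot model also exclude values of $A$ near zero.

\section{Proofs}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{2},\|\cdot\|_{4},\dots$ for norms of random variables.

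\subsection{Proof of Theorem 1}

Put $r=y-\mu$, $d=\hat\mu-\mu$ and $\chi_{j}=r_{j}^{2}/(A+D_{j})$. The full model is a candidate and contains the true parameter. Hence
\begin{equation}\label{basic}
\sum_{j}\left\{\log\frac{\hat A+D_{j}}{A+D_{j}}+\frac{(r_{j}-d_{j})^{2}}{\hat A+D_{j}}-\chi_{j}\right\}\le\lambda(p+1)\le2\lambda p.
\end{equation}
Dropping the middle term gives
\begin{equation}\label{Ahat}
\hat A+1\le C\exp\Big(m^{-1}\sum_{j}\chi_{j}\Big).
\end{equation}
So each fixed moment of $\hat A$ is bounded.

Let $t_{j}(a)=(a+1)/(a+D_{j})$, $z=(A-\hat A)/(\hat A+1)$ and $z_{j}=zt_{j}(\hat A)$. Then $1+z_{j}=(A+D_{j})/(\hat A+D_{j})$ lies in $(0,C]$, and $c\le t_{j}\le C$. The left side of (\ref{basic}) equals
\[
\sum_{j}\{z_{j}-\log(1+z_{j})\}+z\sum_{j}t_{j}(\hat A)(\chi_{j}-1)+\frac{1}{\hat A+1}\sum_{j}t_{j}(\hat A)(d_{j}^{2}-2r_{j}d_{j}).
\]
The first sum is at least $cmz^{2}$. Define
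\[
N_{1}=\sup_{a\ge0}\Big|\sum_{j}t_{j}(a)(\chi_{j}-1)\Big|,\qquad N_{2}=\sup_{a\ge0}\big|P\{t_{j}(a)r_{j}\}_{1\le j\le m}\big|.
\]
Bound each supremum by its value at $a=0$ plus the integral of the norm of the derivative. Since $|t_{j}'(a)|\le C(1+a)^{-2}$, Minkowski's inequality shows that each fixed moment of $N_{1}/\sqrt m$ and of $N_{2}/\sqrt p$ is bounded. Using $d\in V$ and completing the squares, we get
\[
mz^{2}+|d|^{2}/(\hat A+1)\le C(\lambda p+N_{1}^{2}/m+N_{2}^{2}).
\]
Thus $\|z\|_{8}\le C\sqrt{\lambda p/m}$, and $|d|/\sqrt{\lambda p}$ has a bounded fourth moment.

Now $\hat B-B=Bz_{i}$, $|d_{i}|\le\sqrt h\,|d|$ and $\lambda p/m=\rho/p$. Therefore
\begin{equation}\label{dec}
\hat\theta-\tilde\theta=\hat Bd_{i}+(B-\hat B)r_{i},\qquad\|d_{i}\|_{4}\le C\sqrt\rho,\qquad\|(B-\hat B)r_{i}\|_{4}\le C\sqrt{\rho/p}.
\end{equation}
With (\ref{mspe}) this proves the bounds on $s(\psi)$. It follows that $0\le b(\psi)-\log g(A)\le\log(1+C\rho)$.

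Before truncation, $\tilde A-A$ is a centered Gaussian quadratic form with variance $O(1/m)$. So $\|\tilde A-A\|_{4}\le Cm^{-1/2}$. Since $\log g$ is bounded and Lipschitz on $[A_{1},A_{2}]$, the last two assertions follow. $\Box$

\subsection{A canonical form}

Let the model be balanced, and put $\sigma^{2}=A+D$, $Y=y/\sigma$ and $\zeta=\mu/\sigma$. Then $Y\sim N(\zeta,I_{m})$. Let $Z=PY$ and $S=|Y-Z|^{2}\sim\chi^{2}_{m-p}$.

We describe a set of covariates by its {\it discarded space} $T$, the orthogonal complement in $V$ of its span. If $a_{1},\dots,a_{p}$ is the basis of $V$ dual to the columns of $X$, then $T$ is spanned by the $a_{j}$ that correspond to the omitted columns. Let $P_{T}$ be the projection onto $T$. The residual sum of squares is ${\rm RSS}=\sigma^{2}(S+|P_{T}Z|^{2})$.

Let $\hat T$ be the candidate that minimizes
\begin{equation}\label{crit}
m\log(1+|P_{T}Z|^{2}/S)-\lambda\dim T,
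\end{equation}
and put $\Delta=u'P_{\hat T}Z$. Equivalently, $\hat T$ minimizes $Y'Q_{T}Y$, where
\[
Q_{T}=e^{-\lambda\dim T/m}(I-P+P_{T}).
\]
Distinct spaces give distinct quadratic forms, so they tie with probability zero. Comparison with $T=\{0\}$ gives
\begin{equation}\label{res}
|P_{\hat T}Z|^{2}\le S(e^{\lambda\dim\hat T/m}-1)\le2\lambda(\dim\hat T)S/m,\qquad\|\Delta\|_{4}\le C\sqrt{\lambda p}.
\end{equation}

The event $\{\sigma^{2}S/m\ge D+A/2,\ \sum_{j}\chi_{j}\le2m\}$ has probability at least $1-e^{-cm}$. On this event, every set of covariates has $v={\rm RSS}/(mD)\ge1+A/(2D)$. Excluding the random effects then raises $-2\hat l$ by $m(v-1-\log v)\ge cm>\lambda$, so they are retained. With the random effects, $-2\hat l$ equals $m\log{\rm RSS}$ plus a constant. Hence the selected space is $\hat T$, and
\[
d_{i}=\sigma\sqrt h\,\{u'(Z-\zeta)-\Delta\}.
\]
On the same event, $c\le\hat B\le1$ by (\ref{Ahat}). The fourth-moment bounds in (\ref{dec}) and (\ref{res}) control the complement of the event. Since $h\le C\rho/p$, we obtain
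\begin{equation}\label{red}
c\sqrt h\,\|\Delta\|_{2}-C\sqrt{\rho/p}\ \le\ \sqrt{s(\psi)-g(A)}\ \le\ C\sqrt h\,\|\Delta\|_{2}+C\sqrt{\rho/p}.
\end{equation}

We also use a standard testing bound (see Tsybakov 2009, ch.\ 2). Suppose that $b\le b_{-}$ under one prior and $b\ge b_{+}$ under another. Let TV be the total variation distance between the two marginal distributions. Since $(\hat b-b_{-})^{+}+(b_{+}-\hat b)^{+}\ge b_{+}-b_{-}$,
\begin{equation}\label{lecam}
R\ge\tfrac12(b_{+}-b_{-})(1-{\rm TV}).
\end{equation}
Independent Monte-Carlo numbers do not change TV. Also $1-{\rm TV}\ge e^{-{\rm KL}}/2$, where KL is the Kullback-Leibler divergence.

\subsection{Proof of Theorem 2}

First let $\rho\le m^{-1/2}$. Take $\beta=0$, and compare $A=A_{1}$ with $A=A_{1}+Lm^{-1/2}$. The divergence is at most $CL^{2}$. By Theorem 1 the two values of $b$ differ by at least $(cL-C)m^{-1/2}$. For a large constant $L$, (\ref{lecam}) gives $R\ge cm^{-1/2}$.

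Now let $\rho>m^{-1/2}$, so that $p\to\infty$. Fix $A$ and write $\ell=\lambda p$. Fix a small $\epsilon>0$, and in case (ii) let $\gamma\ge\max(10^{4},4/\epsilon^{2})$. We shall find a constant $L$ and points $\zeta_{0},\zeta_{1}$ at distance $2L$ such that
\begin{equation}\label{two}
\Pp_{\zeta_{1}}(\Delta\ge\sqrt\ell/4)\ge\tfrac12,\qquad\Pp_{\zeta_{0}}(|\Delta|\le\epsilon\sqrt\ell)\ge1-\epsilon^{4}.
\end{equation}
Then $\|\Delta\|_{2}\ge\sqrt\ell/6$ at $\zeta_{1}$, and, by (\ref{res}), $\|\Delta\|_{2}\le C\epsilon\sqrt\ell$ at $\zeta_{0}$. By (\ref{red}) there is a $c_{1}>0$, free of $\epsilon$, with $s\ge g+c_{1}\rho$ at $\zeta_{1}$. If $\epsilon$ is small enough, then $s\le g+c_{1}\rho/2$ at $\zeta_{0}$. So (\ref{lecam}) gives $R\ge c\min(\rho,1)$, as required. The last assertion of the theorem follows on using Theorem 1.

{\it Case} (i). Let $T$ be the discarded space of the submodel. It has dimension $t\ge p/2$, and $|P_{T}u|^{2}\ge1/2$. Take $\zeta=HP_{T}u/|P_{T}u|$. The submodel is selected when
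\[
|P_{T}Z|^{2}-S(e^{\lambda t/m}-1)<0.
\]
The left side has mean $H^{2}-H_{0}^{2}$, where $H_{0}^{2}=(m-p)(e^{\lambda t/m}-1)-t$ lies in $[\ell/5,2\ell]$. For $H=H_{0}\pm L$ its variance is at most $C\ell$. By Chebyshev's inequality, the submodel is selected with probability at least $1-C/L^{2}$ at $H_{0}-L$, and at most $C/L^{2}$ at $H_{0}+L$. When it is selected, $\Delta=u'P_{T}Z\ge\sqrt{\ell/10}-O_{\rm P}(1)$. Otherwise $\Delta=0$. This gives (\ref{two}) for large $L$.

{\it Case} (ii). The dual basis is $a_{p}=u$ and $a_{j}=x_{j}-\gamma(p-1)^{-1/2}u$ for $j<p$. Call $Y$ {\it collapsed} if $\dim\hat T\ge p/\gamma$. In that case $\hat T$ contains $t\ge(p-1)/(2\gamma)$ of the $a_{j}$ with $j<p$. Averaging them shows that the distance from $u$ to $\hat T$ is at most $\gamma^{-1}\sqrt{(p-1)/t}\le\sqrt{2/\gamma}$. Hence $|\Delta-u'Z|\le\sqrt{2/\gamma}\,|Z|$.

Take $\zeta=Hu$, and let
\[
\Omega=\{Y:\ S\le2m,\ |Z|\le4\sqrt\ell,\ u'Z\ge\sqrt\ell/3\}.
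\]
Its probability tends to one uniformly for $0.4\le H/\sqrt\ell\le3.1$. On $\Omega$, the preceding bound and (\ref{res}) give $|P_{\hat T}Z|\le2\sqrt\ell$ and
\begin{equation}\label{gap}
\begin{aligned}
\Delta&\ge u'Z-0.06\sqrt\ell\ge\sqrt\ell/4&&\text{if $Y$ is collapsed},\\
|\Delta|&\le2\sqrt{\ell/\gamma}\le\min(\epsilon,1/50)\sqrt\ell&&\text{otherwise}.
\end{aligned}
\end{equation}
At $H=3\sqrt\ell$, the probability of collapse therefore tends to zero. At $H=\sqrt\ell/2$, the value of (\ref{crit}) for $T=V$ is at most $m|Z|^{2}/S-\ell\le\{-1/4+o_{\rm P}(1)\}\ell$, because $p\le\ell/2$. Spaces of dimension less than $p/\gamma$ have values above $-\ell/\gamma$. So here the probability of collapse tends to one. By continuity, we can fix an $H$ between these two values at which that probability is $1/2$.

It remains to show that the transition has bounded width. The function $\max_{T}Y'(I-Q_{T})Y$ is convex, with subgradient $2(I-Q_{\hat T})Y$. Put $\phi(Y)=Q_{\hat T}Y-(I-P)Y$. Monotonicity of subgradients gives
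\begin{equation}\label{mono}
(Y^{*}-Y)'\{\phi(Y^{*})-\phi(Y)\}\le|Y^{*}-Y|^{2}.
\end{equation}
On $\Omega$ we have $|\phi|\le2\sqrt\ell+(\ell/m)\sqrt{2m}\le3\sqrt\ell$ and $u'\phi=\{1+o(1)\}\Delta$.

Suppose that $Y\in\Omega$ is collapsed, that $Y^{*}\in\Omega$ is not, and that $|Y^{*}-Y+Lu|\le L/60$. By (\ref{gap}), the left side of (\ref{mono}) is at least
\[
L\sqrt\ell\,\{1/4-1/50-o(1)-6/60\}\ge L\sqrt\ell/10.
\]
The right side is at most $4L^{2}$. As $\ell\to\infty$, no such pair exists.

Under $\zeta=Hu$, the collapsed and the non-collapsed parts of $\Omega$ each have probability at least $1/3$. By the Gaussian isoperimetric inequality (Boucheron, Lugosi and Massart 2013, ch.\ 10), the $L/60$-neighborhood of each has probability at least $\Phi\{\Phi^{-1}(1/3)+L/60\}$. Translate the first neighborhood by $-Lu$; all its points in $\Omega$ are then collapsed. Translate the second by $Lu$; none of its points in $\Omega$ is then collapsed. For large $L$, (\ref{gap}) now gives (\ref{two}) with $\zeta_{1}=(H-L)u$ and $\zeta_{0}=(H+L)u$. $\Box$

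\subsection{Proofs of Theorems 3 and 4}

Both theorems follow from a result about the canonical form. In it, $\rho$ need not be given by (\ref{rho}).

{\bf Proposition.} Suppose that $2\le\lambda=p^{o(1)}$, $\lambda p=o(m)$, $\rho\to\infty$ and $\rho\le p$. Fix $0<\eta<1/20$. Given $V$ and a unit vector $u\in V$, there are priors $\pi_{0},\pi_{1}$ for $\zeta$ whose marginal distributions for $Y$ satisfy ${\rm TV}\to0$. There are also selection problems of both kinds in Theorem 3 for which
\begin{equation}\label{prop}
\pi_{0}\{\Pp_{\zeta}(\hat T\ne\{0\})<\rho^{-3}\}\to1,\qquad\pi_{1}\{\E_{\zeta}\Delta^{2}>\lambda p\rho^{-12\eta}\}\to1.
\end{equation}

{\it Proof.} Constants may depend on $\eta$.

{\it Step 1: the candidates.} Put
\[
k=\lceil\rho^{\eta}\rceil,\quad q=\lceil2/\eta^{2}\rceil,\quad n=\lfloor p/k\rfloor-1,\quad N=q(n+1).
\]
Then $q$ is fixed, $k\to\infty$ and $n\ge p^{0.9}$. Choose an orthonormal basis of $V$ consisting of $k$ blocks $e_{j,1},\dots,e_{j,n}$, $1\le j\le k$, and further vectors $f_{1},\dots,f_{k'}$, where $k\le k'<2k$. Choose it so that $u=k^{-1/2}\sum_{j}e_{j,1}$.

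Call a space spanned by basis vectors {\it admissible} if it contains some $f_{l}$ with $l>q$, or has the form
\begin{equation}\label{adm}
{\rm span}\{f_{1},\dots,f_{t};\ e_{j,l},\ 1\le j\le k,\ l\le n_{j}\},
\end{equation}
where $0\le t\le q$ and at most $t$ of the $n_{j}$ are nonzero. For a set ${\cal I}$ of $q$ blocks, let $T_{\cal I}$ be spanned by $f_{1},\dots,f_{q}$ and all the vectors of those blocks. Its dimension is $N$.

Steps 2--5 prove the result for {\it every} family of admissible spaces that contains $\{0\}$ and all the $T_{\cal I}$. The smallest such family has $1+\binom kq$ members, which gives kind (ii).

{\it Step 2: the priors.} Define
\[
\Lambda=S(e^{\lambda N/m}-1)/N,\qquad\Lambda_{0}=\E\Lambda=\lambda\{1+o(1)\},
\]
and let $\tau=\sqrt{2\log k}$, $x=\eta\tau$ and $a=(1-\eta)\tau$. By continuity there is an $H>0$ with
\[
n+H^{2}=\Lambda_{0}n+\omega x,\qquad\text{where }\omega=\sqrt{2n+4H^{2}}.
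\]
Since $x=O(\sqrt{\log p})$, we have $H\asymp\omega\asymp\sqrt{\lambda n}$.

Let $Z_{j}=(Z_{j,1},\dots,Z_{j,n})$ be the coordinates of $Z$ in block $j$, and put $\xi_{j}=(n+H^{2}-|Z_{j}|^{2})/\omega$. Then
\begin{equation}\label{gain}
\Lambda_{0}n-|Z_{j}|^{2}=\omega(\xi_{j}-x).
\end{equation}

Let $e=(1,0,\dots,0)'\in\mathbb R^{n}$ and $v=(1-2a/\omega)^{-1}$, so that $1<v\to1$. In a {\it planted} block, the coordinates of $\zeta$ are $He$. In an {\it ordinary} block they are drawn from $N\{vHe,(v-1)I_{n}\}$. The marginal distributions of $Z_{j}$ in the two cases are
\[
F_{1}=N(He,I_{n}),\qquad F_{0}=N(vHe,vI_{n}).
\]
Under $\pi_{0}$ all blocks are ordinary and independent. Under $\pi_{1}$ a uniformly random set of $q$ blocks is planted, and the others are ordinary and independent. Under both priors, $f_{1}'\zeta=\sqrt{q\omega x}$, $f_{l}'\zeta=0$ for $2\le l\le q$, and $f_{l}'\zeta=m$ for $l>q$.

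Under $F_{1}$, the variable $\xi=\xi_{j}$ has mean $0$ and variance $1$. Its cumulant generating function is
\[
\kappa(z)=\frac{(n+H^{2})z}{\omega}-\frac n2\log\Big(1+\frac{2z}{\omega}\Big)-\frac{H^{2}z}{\omega+2z}=\frac{z^{2}}2+O\Big(\frac{|z|^{3}}{\omega}\Big).
\]
This is $z^{2}/2+o(1)$ uniformly for $|z|\le\tau$. Completing the square in the normal density shows that
\[
dF_{0}/dF_{1}=\exp\{-a\xi-\kappa(-a)\}.
\]

{\it Step 3: the priors cannot be distinguished.} Let $W=dF_{1}/dF_{0}$. Then
\[
\log W=a\xi+(1-\eta)^{2}\log k+o(1).
\]
By Chebyshev's inequality, $F_{1}(W>k^{1-\eta})\to0$. Let $W_{1},\dots,W_{\nu}$ be independent copies of $W$ under $F_{0}$, with $k-q\le\nu\le k$. The truncated variable $W1_{(W\le k^{1-\eta})}$ has second moment at most $k^{1-\eta}$. Hence
\[
\E\Big|\nu^{-1}\sum_{j}W_{j}-1\Big|\le(k^{1-\eta}/\nu)^{1/2}+2F_{1}(W>k^{1-\eta})\to0.
\]
So planting one random block among $\nu$ ordinary ones changes the distribution by $o(1)$ in total variation. Plant the $q$ blocks one at a time, conditioning at each stage on the positions already chosen. The triangle inequality gives ${\rm TV}\to0$. The remaining coordinates of $Y$ are independent of the blocks and have the same distribution under both priors.

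{\it Step 4: jumps are very rare under $\pi_{0}$.} Let $G$ be the event on which all of the following hold:

(G1) $N|\Lambda-\Lambda_{0}|\le\omega$ and $S\le2m$;

(G2) $|(f_{1}'Z)^{2}-q\omega x|\le\omega$ and $\sum_{l=2}^{q}(f_{l}'Z)^{2}\le\omega$;

(G3) $f_{l}'Z\ge m/2$ for all $l>q$, and $Z_{j,1}\ge H/2$ for all $j$;

(G4) $\sum_{l>\nu}(Z_{j,l}^{2}-\Lambda_{0})\le\omega$ for all $j$ and all $1\le\nu\le n$.

\noindent Under either marginal distribution, $\Pp(G^{c})\le\rho^{-5}$. Indeed, by the chi-square tail bound, (G1) fails with probability at most $C\exp\{-cm/(\lambda n)\}\le Ce^{-ck}$. By normal tail bounds, (G2) and (G3) fail with probability at most $\exp(-p^{c})$. For (G4), the $Z_{j,l}$ with $l\ge2$ are, given the planted set, independent centered normal variables with variance at most $1.01$. As $\Lambda_{0}\ge1.9$, we have $\E\exp\{(Z_{j,l}^{2}-\Lambda_{0})/10\}<1$. The maximal inequality for nonnegative supermartingales then bounds the failure probability by $ke^{-\omega/10}$.

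Suppose that $G$ occurs and $\hat T\ne\{0\}$. By (\ref{res}) and (G3), $\hat T$ contains no $f_{l}$ with $l>q$. So it has the form (\ref{adm}) with $t\ge1$, and $\dim\hat T\le N$. By (\ref{res}) and the convexity of the exponential, $|P_{\hat T}Z|^{2}\le\Lambda\dim\hat T$.

Let ${\cal J}=\{j:n_{j}\ge1\}$. For $j\in{\cal J}$, (\ref{gain}) and (G4) give
\[
\Lambda_{0}n_{j}-\sum_{l\le n_{j}}Z_{j,l}^{2}\le\omega(\xi_{j}-x+1).
\]
Using also (G1), (G2) and $q\Lambda_{0}\le\omega$, we find
\[
0\le\Lambda\dim\hat T-|P_{\hat T}Z|^{2}\le3\omega-q\omega x+\omega\sum_{j\in{\cal J}}(\xi_{j}-x+1).
\]
Therefore
\begin{equation}\label{scan}
\sum_{j\in{\cal J}}(\xi_{j}-x)\ge qx-q-3.
\end{equation}
Since $x\to\infty$, the set ${\cal J}$ is not empty. By (G3), then,
\begin{equation}\label{jump}
\Delta=k^{-1/2}\sum_{j\in{\cal J}}Z_{j,1}\ge\frac{H}{2\sqrt k}\qquad\text{on }G\cap\{\hat T\ne\{0\}\}.
\end{equation}

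Because $\tau=a+x$, we have, under $F_{0}$,
\[
\E e^{\tau(\xi-x)}=\exp\{\kappa(x)-\kappa(-a)-\tau x\}=e^{-\tau^{2}/2+o(1)}\le2/k.
\]
Apply Chernoff's bound to (\ref{scan}) and sum over ${\cal J}$. Under the marginal distribution for $\pi_{0}$, this gives
\[
\Pp(\hat T\ne\{0\})\le\rho^{-5}+\sum_{t=1}^{q}k^{t}(2/k)^{t}e^{-\tau(qx-q-3)}=\rho^{-5}+k^{-2q\eta+o(1)}\le\rho^{-4+o(1)}.
\]
Markov's inequality yields the first part of (\ref{prop}).

{\it Step 5: jumps are much less rare under $\pi_{1}$.} Condition on $\zeta$ and on the planted set ${\cal I}$. Let ${\cal E}$ be the event that $\xi_{j}>2x+3$ for all $j\in{\cal I}$. On $G\cap{\cal E}$, by (G2), (\ref{gain}) and (G1),
\[
|P_{T_{\cal I}}Z|^{2}<q\omega x+2\omega+q\{\Lambda_{0}n-\omega(x+3)\}\le\Lambda_{0}N-\omega\le\Lambda N.
\]
So (\ref{crit}) is negative at $T_{\cal I}$. Hence $\hat T\ne\{0\}$, and (\ref{jump}) applies.

Under $F_{1}$, $|Z_{j}|^{2}$ is distributed as the sum of the squares of $n$ independent $N(H/\sqrt n,1)$ variables. The standardized third absolute moment of such a square is bounded by an absolute constant. By the Berry-Esseen theorem,
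\[
F_{1}(\xi>2x+3)=1-\Phi(2x+3)+O(n^{-1/2})=k^{-4\eta^{2}+o(1)}.
\]
Since $4\eta^{2}q<9$, it follows that $\Pp_{\zeta}({\cal E})\ge2k^{-9}$. By Markov's inequality, $\Pp_{\zeta}(G^{c})\le\rho^{-4}\le k^{-9}$ with $\pi_{1}$-probability tending to one. For such $\zeta$,
\[
\E_{\zeta}\Delta^{2}\ge k^{-9}H^{2}/(4k)\ge c\lambda pk^{-11}>\lambda p\rho^{-12\eta}.
\]
This is the second part of (\ref{prop}).

{\it Step 6: all subsets.} Fix $m$. For $\delta>0$, $1\le j\le k$ and $1\le\nu\le n+1$, define
\[
a_{j,\nu}=\varphi_{j}+\sum_{l=1}^{n}\nu^{l}\delta^{k+l}e_{j,l},\qquad\varphi_{j}=\sum_{l=1}^{k}j^{l}\delta^{l}f_{l}.
\]
Together with $f_{k+1},\dots,f_{k'}$, these are $p$ vectors. We determine the limit, as $\delta\to0$, of the span of any subset of them.

Suppose that the subset contains $n_{j}+1\ge1$ of the vectors $a_{j,\nu}$ for each of $t$ values of $j$, and none for the other values. Vandermonde matrices with distinct nodes are invertible. So, by linear combinations whose coefficients are free of $\delta$, the vectors with a given $j$ can be replaced by
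\[
\varphi_{j}+O(\delta^{k+1})\quad\text{and}\quad\delta^{k+l}\{e_{j,l}+O(\delta)\},\quad1\le l\le n_{j}.
\]
In the same way, the $t$ vectors $\varphi_{j}+O(\delta^{k+1})$ can be replaced by $\delta^{l}\{f_{l}+O(\delta)\}$, $1\le l\le t$. Hence the span converges to the space spanned by $f_{1},\dots,f_{t}$, these $e_{j,l}$, and those $f_{l}$ with $l>k$ that belong to the subset.

The dimension of this limit is the size of the subset. In particular, the $p$ vectors form a basis of $V$ for small $\delta$. Let $X_{\delta}$ be the dual basis. The discarded spaces of all-subsets selection in $X_{\delta}$ are the spans just considered. Their limits are admissible and include $\{0\}$ and every $T_{\cal I}$. So Steps 2--5 apply to the family of limits.

For almost every $Y$, one member of that family strictly minimizes (\ref{crit}). The space selected under $X_{\delta}$ converges to that member. By (\ref{res}) and dominated convergence, $\Pp_{\zeta}(\hat T\ne\{0\})$ and $\E_{\zeta}\Delta^{2}$ converge, for every $\zeta$, to their values for the family of limits. The inequalities in (\ref{prop}) are strict, and the priors do not depend on $\delta$. By Fatou's lemma we can choose $\delta=\delta_{m}$ so that each prior probability in (\ref{prop}) decreases by at most $1/m$. This gives kind (i). $\Box$

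{\it Proof of Theorem 3.} Here $\rho=o(p)$. Also, $\rho\to\infty$ implies $p^{2}\ge m/\log m$, so that $\lambda=p^{o(1)}$. Apply the Proposition with $\eta=\epsilon/20$, and condition each prior on its set in (\ref{prop}). This changes TV by $o(1)$, so (c) holds.

Under $\pi_{0}$, (\ref{res}) and the Cauchy-Schwarz inequality give
\begin{equation}\label{null}
\E_{\zeta}\Delta^{2}\le\|\Delta\|_{4}^{2}\,\{\Pp_{\zeta}(\hat T\ne\{0\})\}^{1/2}\le C\lambda p\rho^{-3/2}.
\end{equation}
Since $\lambda ph\asymp\rho$ and $\rho/p\to0$, (\ref{red}) gives (a). Under $\pi_{1}$, (\ref{red}) gives $s(\psi)\ge c\rho^{1-12\eta}\ge\rho^{1-\epsilon}$, which is (b). $\Box$

{\it Proof of Theorem 4.} In the regression model the selected space is exactly $\hat T$, and $\sqrt{\cal R}=\|u'(Z-\zeta)-\Delta\|_{2}$. The upper bound follows from (\ref{res}). Apply the Proposition with $\rho=p$ and $\eta=\epsilon/20$, and condition the priors as above. Under $\pi_{0}$, (\ref{null}) gives $\E\Delta^{2}\le C\lambda p^{-1/2}\to0$, so ${\cal R}\to1$. Under $\pi_{1}$, $\sqrt{\cal R}\ge(\lambda p^{1-12\eta})^{1/2}-1\ge(\lambda p^{1-\epsilon})^{1/2}$. $\Box$

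\subsection{Proofs of the corollaries}

The upper bounds in Corollary 1 are those of Theorem 1. If $\rho\to\infty$, Theorem 3(i) and (\ref{lecam}) give $\liminf R^{*}/\log\rho\ge(1-\epsilon)/2$ for every $\epsilon$. If $\rho$ is bounded, Theorem 2(ii) gives the required order. Every subsequence has a further subsequence of one of these two types, so Corollary 1 follows.

For Corollary 2, let $\Pp_{0},\Pp_{1}$ be the two marginal distributions. In (a), the coverage condition gives $\Pp_{1}(U\ge\rho^{1-\epsilon})\ge1-\alpha$. The same bound holds under $\Pp_{0}$ up to $o(1)$, and hence at some point of the set in Theorem 3(a). In (b), the rejection probability is at most $\alpha$ under $\Pp_{0}$, because $g(A)<D$. So it is at most $\alpha+o(1)$ under $\Pp_{1}$. In (c), the Cauchy-Schwarz inequality gives
\[
|\E_{1}\hat b-\E_{0}\hat b|\le\{2\,{\rm TV}\,(\E_{0}\hat b^{2}+\E_{1}\hat b^{2})\}^{1/2}=o(\log\rho).
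\]
The prior means of $b$, however, differ by at least $(1-\epsilon)\log\rho-C$. $\Box$

\subsection{Proof of Theorem 5}

(a) The function $\Gamma(a,z)=\log\{g(a)+z^{2}\}$ is Lipschitz on $[A_{1},A_{2}]\times\mathbb R$. The logarithm of the conditional MSPE is $\Gamma(A,\hat\theta-\tilde\theta)$, and $\hat b_{0}=\Gamma(\tilde A,\hat\theta-\hat\theta_{\rm f})$. They differ by at most $C(|\tilde A-A|+|\hat\theta_{\rm f}-\tilde\theta|)$. With $r=y-\mu$,
\[
\hat\theta_{\rm f}-\tilde\theta=(B-\tilde B)r_{i}+\tilde B(Pr)_{i}.
\]
So the expected difference is at most $C(m^{-1/2}+\sqrt h)\le C\sqrt{p/m}$.

(b) The map $y\mapsto\hat\mu=X\hat\beta$ is a proximal map for the weighted inner product, and so it is nonexpansive in the weighted norm. Its use for concentration is standard (e.g., Bellec and Tsybakov 2017). Differences of fits lie in $V$, so $\hat\mu_{i}$ is a $C\sqrt h$-Lipschitz function of $y$. By the Gaussian Poincar\'e inequality, ${\rm var}(\hat\mu_{i})\le Ch$. With $\bar d=\E\hat\mu_{i}-\mu_{i}$, we have
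\[
\hat\theta-\tilde\theta=\tilde B\bar d+W,\qquad W=(B-\tilde B)r_{i}+\tilde B(\hat\mu_{i}-\E\hat\mu_{i}),\qquad\|W\|_{2}\le C\sqrt h.
\]
Put $t^{2}=g(A)+B^{2}\bar d^{2}$. Then
\[
|\Gamma(A,\hat\theta-\tilde\theta)-\log t^{2}|\le C|W|+2|\log(\tilde B/B)|,
\]
and the right side has mean at most $C\sqrt h$. By (\ref{mspe}) and the triangle inequality,
\[
|\sqrt{s(\psi)}-t|\le\|W\|_{2}+|\bar d|\,\|\tilde B-B\|_{2}\le C\sqrt h\,t.
\]
Since $h\to0$, it follows that
\begin{equation}\label{lasso}
|b(\psi)-\log\{g(A)+B^{2}\bar d^{2}\}|\le C\sqrt h.
\end{equation}
Combining these bounds with (a) proves (b).

(c) Fix $A$. Choose an orthonormal basis with $u=p^{-1/2}\sum_{j}x_{j}$, and let every $\beta_{j}$ equal $z$. The lasso soft-thresholds each $x_{j}'y\sim N(z,\sigma^{2})$ at $\sqrt\lambda$. As a function of $z$, the bias therefore satisfies $\bar d(0)=0$ and
\[
-\bar d\,'(z)=\sqrt{hp}\ \Pp\{|N(z,\sigma^{2})|\le\sqrt\lambda\}.
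\]
This lies between $c\sqrt{hp}$ and $\sqrt{hp}$ for $0\le z\le\sqrt\lambda$. Hence $|\bar d(\sqrt\lambda)|\ge c\sqrt\rho$, and (\ref{lasso}) gives $\sup_{\psi}s(\psi)\ge c\rho$.

Next let $z_{0}=\frac12\sqrt{\lambda/\rho}$ and $z_{1}=z_{0}+Lp^{-1/2}$. Both lie in $[0,\sqrt\lambda]$, because $\rho\ge1$ forces $p\to\infty$. We have $|\bar d(z_{0})|\asymp1$ and $|\bar d(z_{1})|-|\bar d(z_{0})|\asymp L\sqrt h$. By (\ref{lasso}), the two values of $b$ differ by at least $(cL-C)\sqrt h$. The two mean vectors are at distance $L$. For a large constant $L$, (\ref{lecam}) gives $R\ge c\sqrt{p/m}$. $\Box$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bellec, P. C. and Tsybakov, A. B. (2017). Bounds on the prediction error of penalized least squares estimators with convex penalty. In {\it Modern Problems of Stochastic Analysis and Statistics}. Springer.

Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

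Cai, T. T. and Guo, Z. (2018). Accuracy assessment for high-dimensional linear regression. {\it Ann. Statist.} 46, 1807--1836.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\it Ann. Statist.} 32, 962--994.

Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it J. Amer. Statist. Assoc.} 74, 269--277.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. {\it Ann. Statist.} 22, 1947--1975.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. {\it Math. Methods Statist.} 6, 47--69.

Jiang, J., Lahiri, P. and Nguyen, T. (2016). A unified Monte-Carlo jackknife for small area estimation after model selection. arXiv:1602.05238.

Jiang, J., Lahiri, P. and Wan, S.-M. (2002). A unified jackknife theory for empirical best prediction with M-estimation. {\it Ann. Statist.} 30, 1782--1810.

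Jiang, J. and Torabi, M. (2020). Sumca: simple, unified, Monte-Carlo-assisted approach to second-order unbiased mean-squared prediction error estimation. {\it J. Roy. Statist. Soc. B} 82, 467--485.

Leeb, H. (2009). Conditional predictive inference post model selection. {\it Ann. Statist.} 37, 2838--2876.

Leeb, H. and P\"otscher, B. M. (2006a). Can one estimate the conditional distribution of post-model-selection estimators? {\it Ann. Statist.} 34, 2554--2591.

Leeb, H. and P\"otscher, B. M. (2006b). Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. {\it Econometric Theory} 22, 69--97.

Leeb, H. and P\"otscher, B. M. (2008). Can one estimate the unconditional distribution of post-model-selection estimators? {\it Econometric Theory} 24, 338--376.

Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

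Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. {\it J. Amer. Statist. Assoc.} 85, 163--171.

Rao, J. N. K. and Molina, I. (2015). {\it Small Area Estimation}, 2nd ed. Wiley.

Schirripa Spagnolo, F., Salvati, N. and Fabrizi, E. (2026). A partial Fay-Herriot model for small area estimation: estimating district-level consumption in Mozambique. arXiv:2609.21701.

Tian, X. (2020). Prediction error after model search. {\it Ann. Statist.} 48, 763--784.

Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\par}
\end{document}
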